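# A short proof of strong convergence for a modified projection and contraction method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Xue, Song and Wang that their modified projection and contraction method converges strongly to the minimum-norm solution of a variational inequality. The assumptions on the problem are theirs: solutions exist and satisfy the Minty inequality, and the mapping is Lipschitz continuous and satisfies a weak semicontinuity condition. The proof rests on one estimate, whose error term contains the squared norm of an iterate plus a penalty for its residual. It needs no preliminary bound on the iterates, no division into cases, and neither Maingé's lemma nor a substitute for it. As in the original proof, the line search constant $\mu$ lies in $(0,1)$ and the relaxation parameters lie in $[\beta,1]$ for some $\beta>0$. Two examples show that the unbounded ranges printed in the original algorithm cannot be allowed.

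**Keywords:** variational inequality; projection and contraction method; minimum-norm solution; strong convergence

**Mathematics Subject Classification:** 47J20, 47J25, 65K15

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F$ maps $H$ into itself. We consider the variational inequality problem (VIP)

$$\text{find } z\in C \text{ with } \langle F(z),y-z\rangle\ge 0,\quad \forall y\in C, \tag{1.1}$$

and write $S$ for its solution set.

The extragradient method of Korpelevich [1] projects twice onto $C$ in every iteration. Tseng's method [2] and He's projection and contraction method [3] project only once, and both have the form

$$\begin{cases}\bar y_n=P_C(x_n-\lambda_nF(x_n)),\\ x_{n+1}=x_n-\beta_n\big[x_n-\bar y_n-\lambda_n(F(x_n)-F(\bar y_n))\big].\end{cases} \tag{1.2}$$

Tseng takes $\beta_n=1$, while He computes $\beta_n$ from the current iterates. Boţ, Csetnek and Vuong [4] studied the weak convergence of (1.2) with prescribed $\beta_n$. Zhang and Chu [5] joined He's step with the golden ratio averaging of Malitsky [6].

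In 2025, Xue, Song and Wang [7] combined prescribed $\beta_n$ with variable averaging weights, a line search and a shrinking step toward the origin. Their method is Algorithm 3.1 below. Their main theorem [7, Theorem 3.1] says that it converges strongly to $x^*=P_S(0)$ under Conditions (A1)–(A4) of Section 3, with the parameter ranges explained in Remark 3.2.

The usual proofs of such theorems first show that the iterates are bounded. They then derive a recursion

$$s_{n+1}\le(1-t_n)s_n+t_n\delta_n \tag{1.3}$$

for the squared distance to $x^*$, and aim to apply Xu's lemma [8]. Here $\delta_n$ contains a linear term such as $2\langle -x^*,w_n-x^*\rangle$, where $w_n$ is an iterate. The obstacle is that $\{s_n\}$ need not decrease, so the residual is not known to tend to zero. We know of three ways around this.

The first treats the eventually decreasing case separately and handles the other case by Maingé's lemma [9]. This is the route of [7]; see also [10]. The second moves that work into a further lemma on real sequences, such as those of Saejung and Yotkaew [11] and He and Yang [12]; a recent related lemma is [13, Lemma 3.1].

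The third is the closest to our argument. It subtracts from $\delta_n$ a multiple of the squared residual divided by $t_n$. One then proves that $\limsup\delta_n$ is finite, passes to a subsequence attaining it, and applies the variational characterization of $P_S$. We recall this device from work on split fixed point problems, in particular Wang and Xu [14] and Yao, Liou and Postolache [15], and have not traced its first use.

We borrow the division of the residual from this third approach. Our change is to replace the linear term by a quadratic one, which is already present in the expansion of $\|w_n-x^*\|^2$ and is discarded in [7, (3.7)]. In the notation of Algorithm 3.1, the error term becomes $\|x^*\|^2-p_n$, where

$$p_n=\|w_n\|^2+\frac{c}{\psi_n}\|w_n-\bar y_n\|^2,\qquad c>0,\quad \psi_n\to0.$$

This shortens the proof in three ways.

(1) A bound on $p_n$ along a subsequence both bounds the iterates there and sends their residuals to zero. The preliminary boundedness proof disappears.

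(2) A weak cluster point of such a subsequence is a solution, so its norm is at least $\|x^*\|$. This gives $\liminf p_n\ge\|x^*\|^2$ without the variational characterization of $P_S$.

(3) This bound concerns the whole sequence, and the value $+\infty$ is harmless. No monotonicity cases or finiteness argument are needed.

Apart from the textbook facts in Section 2, everything that we use is proved below.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The facts in this section can be found in [16]. Every bounded sequence in $H$ has a weakly convergent subsequence. Closed convex sets, including closed balls, are weakly closed. For $u,v\in H$ and $t\in[0,1]$,

$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2. \tag{2.1}$$

In particular, $\|\cdot\|^2$ is convex.

**Lemma 2.1.** *Let $K\subset H$ be nonempty, closed and convex. Each $x\in H$ has a unique nearest point $P_K(x)$ in $K$, and*

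$$\langle x-P_K(x),P_K(x)-y\rangle\ge0,\quad\forall y\in K.$$

## 3. Main result

We work under the four conditions of [7].

(A1) $S$ is nonempty.

(A2) $\langle F(y),y-z\rangle\ge0$ whenever $z\in S$ and $y\in C$.

(A3) $F$ is Lipschitz continuous on $H$ with a constant $L>0$.

(A4) If $\{u_n\}\subset C$ and $u_n\rightharpoonup u$, then $\langle F(u),u-y\rangle\le\limsup_{n\to\infty}\langle F(u_n),u_n-y\rangle$ for every $y\in C$.

**Remark 3.1.** The point $x^*=P_S(0)$ is well defined. Indeed, Minty's classical argument gives

$$S=\{z\in C:\langle F(y),y-z\rangle\ge0,\ \forall y\in C\},$$

and the set on the right is closed and convex. The inclusion $\subset$ is (A2). For the converse, take $y=z+t(v-z)$ with $v\in C$ and $t\in(0,1)$, divide by $t$, and let $t\to0$ using (A3).

The method of [7] is as follows.

**Algorithm 3.1**

**Initialization.** Fix $y_0,x_1\in H$, $\gamma>0$ and $\tau,\mu\in(0,1)$. Fix sequences with $\phi_n\ge\phi>1$, $0<\beta\le\beta_n\le1$ and

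$$\psi_n\in(0,1),\qquad \psi_n\to0,\qquad \sum_{n=1}^\infty\psi_n=\infty.$$

Carry out the following steps for $n=1,2,\dots$.

**Step 1.** Put

$$y_n=\Big(1-\frac1{\phi_n}\Big)x_n+\frac1{\phi_n}y_{n-1},\qquad w_n=(1-\psi_n)y_n.$$

**Step 2.** Let $\lambda_n$ be the first of the numbers $\gamma,\gamma\tau,\gamma\tau^2,\dots$ for which $\bar y_n=P_C(w_n-\lambda_nF(w_n))$ satisfies

$$\lambda_n\|F(w_n)-F(\bar y_n)\|\le\mu\|w_n-\bar y_n\|. \tag{3.1}$$

**Step 3.** Put

$$d_n=w_n-\bar y_n-\lambda_n(F(w_n)-F(\bar y_n)),\qquad x_{n+1}=w_n-\beta_nd_n.$$

**Remark 3.2.** The initialization in [7] is printed with $\mu\in(0,\infty)$ and $\beta_n\in[\beta,\infty)$. The theorem is false for those ranges, as Section 4 shows. The abstract, introduction and Remark 3.2 of [7] specify $\beta_n\in(0,1)$. The proof there uses $\beta_n^2\le\beta_n$ to reach its (3.5), and $\mu<1$ to reach its (3.17). We have stated the algorithm accordingly.

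The algorithm in [7] also stops if $w_n=\bar y_n$ or $F(\bar y_n)=0$, and the theorem there concerns runs that never stop. Our proof does not use this test, so we omit it. Every such run is covered.

Set

$$e_n=w_n-\bar y_n,\qquad c=\beta(1-\mu^2),\qquad p_n=\|w_n\|^2+\frac c{\psi_n}\|e_n\|^2.$$

In this notation, (3.1) reads

$$\|e_n-d_n\|\le\mu\|e_n\|. \tag{3.2}$$

Since $w_n-\lambda_nF(w_n)-\bar y_n=d_n-\lambda_nF(\bar y_n)$, Lemma 2.1 gives

$$\lambda_n\langle F(\bar y_n),\bar y_n-y\rangle\le\langle d_n,\bar y_n-y\rangle,\quad\forall y\in C. \tag{3.3}$$

The first lemma is the standard bound for a backtracking line search.

**Lemma 3.1.** *Under* (A3), *Step 2 is well defined and $\lambda_n\ge\min\{\gamma,\tau\mu/L\}$.*

*Proof.* Every trial value not exceeding $\mu/L$ passes the test (3.1), so the search ends. Either $\lambda_n=\gamma$, or the preceding trial value $\lambda_n/\tau$ failed and hence exceeds $\mu/L$. ∎

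The next proof begins with the known estimate for the relaxed Tseng step (compare [4, Proposition 3.1] and [7, (3.5)]).

**Lemma 3.2.** *Under* (A1)–(A3), *for every $n\ge1$,*

$$\|x_{n+1}-x^*\|^2\le(1-\psi_n)\|y_n-x^*\|^2+\psi_n\big(\|x^*\|^2-p_n\big).$$

*Proof.* By (A2) and (3.3) with $y=x^*$, we have $\langle d_n,\bar y_n-x^*\rangle\ge0$, that is, $\langle d_n,w_n-x^*\rangle\ge\langle d_n,e_n\rangle$. By $\beta_n\le1$ and (3.2),

$$2\langle d_n,e_n\rangle-\beta_n\|d_n\|^2\ge\|e_n\|^2-\|e_n-d_n\|^2\ge(1-\mu^2)\|e_n\|^2. \tag{3.4}$$

Since $\beta_n\ge\beta$, it follows that

$$\begin{aligned}\|x_{n+1}-x^*\|^2&=\|w_n-x^*\|^2-\beta_n\big(2\langle d_n,w_n-x^*\rangle-\beta_n\|d_n\|^2\big)\\&\le\|w_n-x^*\|^2-c\|e_n\|^2.\end{aligned} \tag{3.5}$$

Now apply (2.1) with $u=y_n-x^*$, $v=-x^*$ and $t=\psi_n$. As $(1-\psi_n)\|y_n\|^2\ge\|w_n\|^2$,

$$\begin{aligned}\|w_n-x^*\|^2&=(1-\psi_n)\|y_n-x^*\|^2+\psi_n\|x^*\|^2-\psi_n(1-\psi_n)\|y_n\|^2\\&\le(1-\psi_n)\|y_n-x^*\|^2+\psi_n\big(\|x^*\|^2-\|w_n\|^2\big).\end{aligned}$$

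Inserting this into (3.5) proves the lemma. ∎

The weight $c/\psi_n$ in $p_n$ tends to infinity. We can therefore bound $p_n$ from below by the compactness argument familiar from exterior penalty methods. Condition (A4) plays the same role here as in [7, Lemma 3.3].

**Lemma 3.3.** *Under* (A1)–(A4), $\liminf_{n\to\infty}p_n\ge\|x^*\|^2$.

*Proof.* Otherwise there is $\rho$ with $0\le\rho<\|x^*\|$ such that $p_n\le\rho^2$ along a subsequence. Along it,

$$\|w_n\|\le\rho,\qquad \|e_n\|^2\le\frac{\rho^2\psi_n}{c}\to0,$$

and $d_n\to0$ by (3.2). Take a further subsequence with $w_{n_k}\rightharpoonup u$, so that $\|u\|\le\rho$. The points $\bar y_{n_k}=w_{n_k}-e_{n_k}$ of $C$ form a bounded sequence with the same weak limit, so $u\in C$. For every $y\in C$, (A4), (3.3) and Lemma 3.1 give

$$\langle F(u),u-y\rangle\le\limsup_{k\to\infty}\langle F(\bar y_{n_k}),\bar y_{n_k}-y\rangle\le\lim_{k\to\infty}\frac{\langle d_{n_k},\bar y_{n_k}-y\rangle}{\lambda_{n_k}}=0.$$

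Thus $u\in S$ and $\|u\|<\|x^*\|$, contrary to the definition of $x^*$. ∎

**Theorem 3.1.** *Under* (A1)–(A4), *and with the parameters specified in Algorithm* 3.1, *the iterates $x_n$ converge in norm to $x^*=P_S(0)$.*

*Proof.* Fix $\varepsilon>0$ and put $a_n=\|y_n-x^*\|^2-\varepsilon$. By Lemma 3.3 there is $N$ such that $\|x^*\|^2-p_n\le\varepsilon$ for all $n\ge N$. Lemma 3.2 then gives

$$\|x_{n+1}-x^*\|^2-\varepsilon\le(1-\psi_n)a_n,\quad\forall n\ge N. \tag{3.6}$$

By Step 1, $y_{n+1}=(1-\theta_n)y_n+\theta_nx_{n+1}$, where $\theta_n=1-1/\phi_{n+1}\in[1-1/\phi,1)$. Convexity of $\|\cdot\|^2$ and (3.6) yield

$$a_{n+1}\le(1-\theta_n)a_n+\theta_n(1-\psi_n)a_n=(1-\theta_n\psi_n)a_n,\quad\forall n\ge N.$$

The factors $1-\theta_n\psi_n$ lie in $(0,1)$ and $\sum_n\theta_n\psi_n=\infty$, so

$$a_{n+1}\le a_N\prod_{k=N}^n(1-\theta_k\psi_k)\to0.$$

Hence $\limsup_n a_n\le0$, and (3.6) gives $\limsup_n\|x_{n+1}-x^*\|^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. ∎

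The final product estimate is the elementary argument behind Xu's lemma [8].

**Remark 3.3.** The same proof allows over-relaxation, which was considered for (1.2) in [4]. Namely, Theorem 3.1 remains true if $\beta_n\le1$ is replaced by

$$\limsup_{n\to\infty}\beta_n<\frac2{1+\mu}$$

and all other assumptions are kept. To see this, choose $b\in[1,2/(1+\mu))$ with $\beta_n\le b$ for all large $n$. By (3.2), $\|d_n\|\le(1+\mu)\|e_n\|$. For large $n$, the left side of (3.4) is therefore at least

$$\big[1-\mu^2-(b-1)(1+\mu)^2\big]\|e_n\|^2=(1+\mu)\big(2-b(1+\mu)\big)\|e_n\|^2.$$

So Lemma 3.2 holds for large $n$ with $c=\beta(1+\mu)(2-b(1+\mu))>0$. Lemma 3.3 holds for any $c>0$, and the proof of Theorem 3.1 involves only large $n$.

## 4. Examples

The following examples justify the parameter ranges in Remark 3.2. They are not used in the proof of Theorem 3.1. In both, $H=\mathbb R$ and $F$ is affine, so (A3) and (A4) hold. The stopping test of [7] is never met in either example.

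**Example 4.1.** *No value $\mu\ge1$ can be allowed.* Let $\mu\ge1$, $C=[1,\infty)$ and $F(x)=x$. Then $S=\{1\}$, and (A2) holds because $y(y-1)\ge0$ on $C$. Take $\gamma=1$ and $y_0=x_1=0$, with any choice of the other parameters.

The first trial value passes (3.1), so $\lambda_n=1$, $\bar y_n=P_C(0)=1$ and $d_n=0$. By induction, $x_n=y_n=w_n=0$ for all $n$. Thus $\{x_n\}$ does not converge to $P_S(0)=1$.

**Example 4.2.** *The constant $2/(1+\mu)$ in Remark 3.3 cannot be increased.* Let $\mu\in(0,1)$ and $\beta_n\equiv b>2/(1+\mu)$. Let $C=\{0\}$ and $F(x)=1-x$, so that $S=\{0\}$ and (A2) holds. Put $q=b(1+\mu)-1>1$, and choose $\eta\in(0,1)$ so small that

$$r=(1-\eta)^2q-\eta>1.$$

Take $\gamma=\mu$, $\phi_n\equiv1/\eta$, $\psi_n=\eta/n$ and $y_0=x_1=1$. Then $\lambda_n=\mu$, $\bar y_n=0$, $d_n=(1+\mu)w_n$ and $x_{n+1}=-qw_n$. Consequently,

$$y_{n+1}=-\big[(1-\eta)(1-\psi_n)q-\eta\big]y_n,$$

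and so $|y_{n+1}|\ge r|y_n|$. Since $y_1=1$, we obtain $|x_{n+1}|\ge q(1-\eta)r^{n-1}\to\infty$.

## 5. Conclusions

We have reproved the strong convergence theorem of Xue, Song and Wang under their Conditions (A1)–(A4) and the parameter ranges used in their proof. Keeping one negative quadratic term turns the error in the basic recursion into $\|x^*\|^2-p_n$. One compactness argument then controls this error along the whole sequence, with no prior bound on the iterates and no case analysis. For $\mu\in(0,1)$, the argument also covers relaxation parameters with $\inf\beta_n>0$ and $\limsup\beta_n<2/(1+\mu)$, and this last constant cannot be increased.
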